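\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{The Root Law for Dynamic ECME on Curved Likelihood Ridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ECME algorithm accelerates EM by searching the likelihood over a fixed subspace, and Dynamic ECME (DECME) lets this subspace change. We determine what this freedom is worth when EM crawls along a smooth ridge towards a weakly identified maximum, or a singular maximum of finite order. Searches are assumed to be local, in the sense that they do not cross regions of lower likelihood. On a one-dimensional ridge, if the best fixed subspace of dimension $d$ needs order $N$ iterations, then the best dynamic choice needs order $N^{1/(2d+1)}$, up to additive logarithmic terms. The lower bound holds for every way of choosing the subspaces. It is attained by a derivative-free algorithm that alternates a sufficiently large fixed number of EM steps with a search in the span of its last $d$ moves. For ridges of any dimension on which the likelihood falls at the same order in all directions, a second algorithm attains the lower bound for fully twisted ridges up to logarithmic factors.
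\end{abstract}

\section{Introduction}\label{sec:intro}

The EM algorithm (Dempster {\it et al.}, 1977) is slow when the data say little about some function of the parameters. Let $L(\theta)$, $\theta\in\mathbb R^p$, be the observed log-likelihood, $\hat\theta$ its maximiser and $M$ the EM map. The ECME algorithm (Liu and Rubin, 1994) attacks the slow directions by maximising $L$ itself over a subspace chosen in advance. He and Liu (2010) observed that a good subspace is rarely known in advance, and proposed to rebuild it as the algorithm runs. Iteration $t$ of their generic DECME algorithm computes $\theta_t=M(\tilde\theta_{t-1})$ and then obtains $\tilde\theta_t$ by maximising $L$ over a low-dimensional affine subspace through $\theta_t$. They showed that, for a quadratic $L$, their implementation DECME\_v1 reproduces the conjugate direction method of Jamshidian and Jennrich (1993).

This leaves the basic questions about the generic algorithm open. Is a dynamic subspace only a way of discovering a good fixed one, or can it beat all fixed ones? What does each extra dimension buy? Which construction is best?

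A quadratic approximation hides an important part of the answers. When EM is very slow, its iterates often follow a curved ridge of $L$, and the approximation holds only on a tiny final stretch. Suppose that a section of the ridge rises by $H$ units of log-likelihood and bends away from the nearest $d$-dimensional subspace by a distance $w$. A fraction $\sigma$ of the section can be followed by a well-chosen subspace to within about $w\sigma^{d+1}$. The gain along the ridge is $H\sigma$, and the loss from leaving it is about $w^2\sigma^{2d+2}$. Balancing the two suggests that $(w^2/H)^{1/(2d+1)}$ searches are needed. A fixed subspace typically misses by $w\sigma$, which suggests $w^2/H$ searches.

We prove this \emph{root law} for one-dimensional ridges and local searches. No rule for choosing the subspaces can beat it, even with full knowledge of $L$. A simple rule, which uses only past iterates, attains it. The result covers weakly identified regular maxima, uniformly as the fraction of missing information tends to one. It also covers every isolated maximum of an analytic likelihood whose observed information has rank $p-1$, and there it gives the exact subspace dimension needed for geometric convergence. We then extend the dynamic bounds to ridges of higher dimension.

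The closest earlier work is as follows. Dwivedi {\it et al.} (2020) found the sublinear rate of EM in singular mixture models. Davis {\it et al.} (2024) showed that short gradient steps interlaced with Polyak steps need $O(\log^2(1/\epsilon))$ iterations at an isolated minimum with fourth-order growth; see also Davis and Drusvyatskiy (2026). Our description of a ridge is their Morse ravine, but we allow growth of any order and obtain matching lower bounds. Jarre (2013) bounded from below the number of straight segments in a descent path for Nesterov's Chebyshev--Rosenbrock function, and our lower bound is in the same spirit. Extrapolating through points of a valley floor is the ravine method of Gelfand and Tsetlin (1961), and higher-order predictors are standard in numerical continuation (Allgower and Georg, 1990). Searching the span of past moves goes back to Cragg and Levy (1969), and staggering extrapolation with plain EM steps was studied by Hesterberg (2005). Recent theory for subspace searches, such as Kuruzov {\it et al.} (2026), concerns convex problems.

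Section \ref{sec:examples} gives two examples of ridges. Section \ref{sec:main} states the lower bounds and the algorithms that attain them. Section \ref{sec:consequences} returns to the examples, and Section \ref{sec:discussion} discusses the limits of the results. The proofs are in the Appendix.

\section{Two Motivating Examples}\label{sec:examples}

\subsection{A Weakly Identified Factor Model}\label{sec:fa}

Consider a one-factor model for two centred variables, with loadings $\beta_1,\beta_2$ and uniquenesses $\sigma_1^2,\sigma_2^2$. Fix a positive definite sample covariance matrix $(s_{ij})$ with $s_{12}\ne0$. The log-likelihood per observation, $L_0$, is maximal along the curve
\begin{equation}\label{eq:fa}
(\beta_1,\beta_2,\sigma_1^2,\sigma_2^2)=(b,\ s_{12}/b,\ s_{11}-b^2,\ s_{22}-s_{12}^2/b^2),
\end{equation}
where its Hessian has rank three. Add a smooth log-prior $L_1$ whose restriction to this curve has a nondegenerate interior maximum. For sample size $n$, EM then maximises $L=L_0+L_1/n$. The maximum is regular, but the slope along the ridge is only of order $1/n$. There is a single slow direction, and it turns as the iterates move. No fixed proper subspace contains it along a whole arc.

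\subsection{An Overfitted Gaussian Mixture}\label{sec:gm}

Fit $\frac12N(\mu,\sigma^2)+\frac12N(-\mu,\sigma^2)$ to the standard normal distribution, and let $L$ be the expected log-likelihood (Dwivedi {\it et al.}, 2020). A Hermite expansion about $\hat\theta=(0,1)$ gives
\[
L(\hat\theta)-L(\theta)=\{(\sigma^2+\mu^2-1)^2/4+\mu^8/12\}\{1+o(1)\}.
\]
The ridge is close to the parabola $\sigma^2=1-\mu^2$, and $L$ falls along it at order eight. The largest fraction of missing information equals one, so the quadratic theory gives no rate.

\section{The Convergence of DECME along a Ridge}\label{sec:main}

\subsection{The Setting}\label{sec:setting}

Translate and rotate the parameter space so that $\hat\theta=0$ and $\theta=(x,y)\in\mathbb R^k\times\mathbb R^{p-k}$, where $1\le k<p$. Put $f=L(\hat\theta)-L$. The ridge is a graph $\Gamma(x)=(x,\varphi(x))$ with $\varphi(0)=0$. The offset from the ridge is $u=y-\varphi(x)$, and the profile is $\psi=f\circ\Gamma$. Let $d$ be the dimension of the search subspaces. For some $K\ge1$, we assume the following on $U=\{|x|\le1/K,\ |u|\le1/K\}$.

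\begin{itemize}
\item[(C1)] The derivatives of $f$ up to order $3$, and of $\varphi$ up to order $d+2$, are continuous and bounded by $K$. Moreover $\nabla_yf=0$ on the ridge, and $\nabla^2_{yy}f\succeq I/K$.
\item[(C2)] The ratios $\psi(x)/(\lambda|x|^m)$ and $|\nabla\psi(x)|/(\lambda|x|^{m-1})$ lie in $[1/K,K]$, and $\|\nabla^2\psi(x)\|\le K\lambda|x|^{m-2}$. Here either $m=2$ and $0<\lambda\le1$ (the \emph{regular case}), or $m>2$ and $\lambda=1$ (the \emph{singular case}).
\item[(C3)] $|M(\theta)-\theta|\le K|\nabla f(\theta)|$ and $f(\theta)-f(M(\theta))\ge|\nabla f(\theta)|^2/K$.
\end{itemize}

Condition (C3) holds for EM if the function $Q(\cdot|\theta)$ from the E-step is smooth and uniformly strongly concave near $\hat\theta$, and the M-step returns its maximiser there. Indeed, $\nabla Q(\theta|\theta)=\nabla L(\theta)$ gives
\begin{equation}\label{eq:P}
M(\theta)=\theta-P(\theta)\nabla f(\theta),
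\end{equation}
where $P^{-1}$ is the average of $-\nabla^2Q(\cdot|\theta)$ over the step, and $L$ gains at least as much as $Q$.

The twisting of the ridge is measured by an exponent $a$, defined under either of two conditions.

\begin{itemize}
\item[(R1)] $k=1$ and $\Gamma(x)=\sum_{i=1}^{\nu}x^{a_i}g_i(x)v_i$ with orthonormal vectors $v_i$. The integers $a_i$ satisfy $a_1=1$, increase strictly for $i\le d+1$, and are at least $a_{d+1}$ thereafter. The $g_i$ have $C^{d+2}$ norm at most $K$, and $|g_i(0)|\ge1/K$ for $i\le d+1$. Put $a=a_{d+1}$ if $\nu>d$, and $a=\infty$ otherwise.
\item[(R2)] The ridge is \emph{fully twisted}: the vectors $\partial^\alpha\Gamma(0)$, $1\le|\alpha|\le d+1$, are linearly independent, and their matrix has smallest singular value at least $1/K$. Put $a=d+1$.
\end{itemize}

Every analytic ridge with $k=1$ satisfies (R1) for some $K$. To see this, apply Gram--Schmidt to the Taylor coefficients of $\Gamma$, and let $a_i$ be the orders at which a new direction appears. A generic curve has $a_i=i$.

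Throughout, the starting point lies in $U$. Write its gap as $f(\tilde\theta_0)=\lambda r^m$ and the tolerance as $\epsilon=\lambda\delta^m$, with $0<\delta<r<1$. Let $N$ be the number of iterations needed to reach $f\le\epsilon$. Define
\begin{equation}\label{eq:W}
W(\rho)=\frac{\rho^{2a}}{\lambda\rho^m},\qquad W_*=\max\{W(r),W(\delta)\},
\end{equation}
with $W=0$ if $a=\infty$. This is the ratio $w^2/H$ of Section \ref{sec:intro} at distance $\rho$ from $\hat\theta$. The positive constants $c$, $C$, $r_0$, $\epsilon_0$ and $B_0$ below depend only on $K$, $p$, $m$, $d$, the $a_i$ and the integer $q$ introduced next. In particular, they do not depend on $\lambda$, $r$ or $\epsilon$.

\subsection{The Generic DECME Algorithm: a Speed Limit}

A line through $\theta_t$ and $\hat\theta$ would solve the problem at once if the search could jump over the low ground between them. A lower bound for arbitrary subspaces must exclude such jumps. We do so as follows, allowing a fixed number $q$ of searches per iteration.

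\begin{itemize}
\item[] {\bf Local DECME of dimension $d$: iteration $t$}\\
{\bf EM step:} Compute $\theta_t=M(\tilde\theta_{t-1})$.\\
{\bf Local step:} Go from $\theta_t$ to $\tilde\theta_t$ in at most $q$ moves. The two ends of each move lie in a connected subset of $\mathcal V\cap\{L\ge L(\theta_t)\}$, for some affine subspace $\mathcal V$ of dimension at most $d$.
\end{itemize}

The subspaces may be chosen in any way, and the searches need not be exact. Plain EM has $d=0$. With hill-climbing line searches, successive overrelaxation and the algorithms DECME\_v1--v3 of He and Liu (2010) all have $d=1$ and $q\le2$.

\begin{thm}\label{thm:lower}
Assume (C1)--(C3) and either (R1) or (R2), with $d\ge0$. Let $r\le r_0$ and $\delta\le cr$, and let the starting point satisfy $|u|\le|\nabla\psi(x)|$. Then every local DECME of dimension $d$ needs
\[
N\ge c\,W_*^{1/(2d+1)}.
\]
\end{thm}

The proof is in Appendix \ref{app:lower}.

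\subsection{Fixed Subspaces: the Limit of ECME}

By ECME with a linear subspace $V$ we mean the special case in which $\tilde\theta_t$ maximises $L$ over the connected component of $\theta_t$ in $(\theta_t+V)\cap\{L\ge L(\theta_t)\}$.

\begin{thm}\label{thm:fixed}
Assume (C1)--(C3) and (R1), with $d\ge1$.
\begin{itemize}
\item[1.)] Under the conditions of Theorem \ref{thm:lower}, ECME needs $N\ge cW_*$ for every $V$ of dimension at most $d$.
\item[2.)] If $V$ is spanned by the $v_i$ with $i\le d$, then $N\le C\{W_*+\log(1/\epsilon)\}$ from every starting point with $r\le r_0$.
\end{itemize}
\end{thm}

The proof is in Appendix \ref{app:fixed}. The subspace in conclusion 2 osculates the ridge at $\hat\theta$. It is not normally available before $\hat\theta$ is known, so it is a generous benchmark for ECME.

\subsection{Two Implementations that Attain the Limit}

\subsubsection{One Slow Direction: DECME-H}

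The first implementation builds its subspace from the history of the run. It works in cycles of $B$ iterations, with one search per cycle. Put $z_0=\tilde\theta_0$ and $z_1=M^B(z_0)$.

\begin{itemize}
\item[] {\bf DECME-H: cycle $j\ge1$}\\
{\bf Substep 1:} Let $\mathcal V_j$ be the affine hull of $z_j,\dots,z_{j-d}$, omitting negative indices. Let $\tilde z_j$ maximise $L$ over the connected component of $z_j$ in the set of $\theta\in\mathcal V_j$ satisfying
\[
L(\theta)\ge L(z_j),\qquad |\theta-z_j|\le4|z_j-z_{j-1}|,\qquad(\theta-z_j)\cdot(z_j-z_{j-1})\ge0 .
\]
{\bf Substep 2:} Compute $z_{j+1}=M^B(\tilde z_j)$.
\end{itemize}

This is a local DECME of dimension $d$. It increases $L$ monotonically and uses no derivatives. It does not use $m$, $\lambda$, $L(\hat\theta)$ or the splitting $\theta=(x,y)$. In counting $N$, each EM step is one iteration.

\begin{thm}\label{thm:H}
Assume (C1)--(C3) and (R1), with $d\ge1$, and fix $B\ge B_0$. From every starting point with $r\le r_0$, DECME-H needs
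\[
N\le C_B\{W_*^{1/(2d+1)}+\log^2(1/\epsilon)\},
\]
where $C_B$ may also depend on $B$.
\end{thm}

The proof is in Appendix \ref{app:H}. The difficulty is that the stored points are neither exactly on the ridge nor evenly spaced, and extrapolation magnifies their errors. The proof shows that the algorithm regulates its own spacing: after a logarithmic transient, its gains double until they reach the largest order allowed by Theorem \ref{thm:lower}.

Theorems \ref{thm:lower}--\ref{thm:H} together give the root law. They use nothing about $M$ beyond (C3), so they apply equally to any ECM or MM map with that property.

\subsubsection{Several Slow Directions: DECME-P}

When $k>1$, past iterates need not lie near one smooth curve. The second implementation creates such a curve with auxiliary EM runs, or probes.

\begin{itemize}
\item[] {\bf DECME-P: one cycle, starting from $z$}\\
{\bf Substep 1:} Compute $w=M^B(z)$, $v=M^B(w)-w$ and $\chi_i=M^B(w+iv)$ for $i=0,\dots,d$.\\
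{\bf Substep 2:} Maximise $L$ over the connected component of $\chi_0$ in the intersection of $\{L\ge L(\chi_0)\}$ with the affine hull of $\chi_0,\dots,\chi_d$.
\end{itemize}

Here we need more of the structure of EM.

\begin{itemize}
\item[(C4)] On $U$, equation (\ref{eq:P}) holds with $P$ symmetric, $I/K\preceq P\preceq KI$ and $\nabla^2f\preceq2P^{-1}$. The derivatives of $P$ of order one, and of $M$ up to order $d+1$, are continuous and bounded by $K$.
\end{itemize}

For EM with $Q$ as in Section \ref{sec:setting}, this holds on a small enough $U$. The reason is that $L-Q(\cdot|\theta)$ is minimal at $\theta$, so that $\nabla^2f(\theta)\preceq-\nabla^2Q(\theta|\theta)$.

\begin{thm}\label{thm:P}
Assume (C1)--(C4), with $k\ge1$ and $d\ge1$, and define $W_*$ with $a=d+1$. Let $r\le r_0$, $\epsilon\le\epsilon_0$ and $B=\lceil\log^2(1/\epsilon)\rceil$. Then DECME-P reaches $f\le\epsilon$ within
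\[
C\{1+W_*^{1/(2d+1)}\}\log^{11}(1/\epsilon)
\]
EM steps, including those spent on probes.
\end{thm}

The proof is in Appendix \ref{app:P}. Under (R2), this matches Theorem \ref{thm:lower} up to logarithmic factors. The exponent does not involve $k$, so a dynamic subspace need not be large enough to contain all the slow directions.

\section{The Examples Revisited}\label{sec:consequences}

In Section \ref{sec:fa} we have $m=2$ and $\lambda=1/n$. The first four derivatives of the curve (\ref{eq:fa}) are linearly independent, because a nonzero combination of $b^{-2},\dots,b^2$ cannot have a fivefold zero. The ridge of $L$ converges smoothly to this curve as $n\to\infty$. Hence the conditions hold uniformly for large $n$, with $a=d+1$ for $d\le3$. In Section \ref{sec:gm} we have $m=8$, and $a=2$ for $d=1$.

Table \ref{tab:orders} lists the resulting orders. The upper bounds for EM follow from (\ref{eq:gain}) in Appendix \ref{app:basic}. In the factor model, DECME-H with $d=2$ is polynomially faster than every scheme with a bounded number of local line searches per iteration, including DECME\_v1.

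\begin{table}[h]
\centering
\caption{Exact Orders of $N$ from a Starting Point on the Ridge near $\hat\theta$}\label{tab:orders}
\medskip
\begin{tabular}{lccc}
\hline\hline
Example & EM & Best fixed subspace & DECME-H (optimal)\\
\hline
Factor model, $d=1$ & $n$ & $n$ & $n^{1/3}$\\
Factor model, $d=2$ & $n$ & $n$ & $n^{1/5}$\\
Factor model, $d=3$ & $n$ & $n$ & $n^{1/7}$\\
Mixture, $d=1$ & $\epsilon^{-3/4}$ & $\epsilon^{-1/2}$ & $\epsilon^{-1/6}$\\
\hline
\end{tabular}

\smallskip
{\small For the factor model $n\to\infty$ with $r$ and $\delta\le cr$ fixed. For the mixture $\epsilon\to0$.}
\end{table}

For analytic likelihoods with one flat direction, the theorems give a complete classification.

\begin{cor}
Let $L$ be analytic near an isolated local maximum at which the observed information has rank $p-1\ge1$, and let $M$ satisfy (C3). Let $m$ be the order of the profile, let $d\ge1$, and start on the ridge close to the maximum.
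\begin{itemize}
\item[1.)] If $m\le2a$, some local DECME of dimension $d$ converges geometrically, and DECME-H with $B\ge B_0$ needs $O(\log^2(1/\epsilon))$ iterations.
\item[2.)] If $m>2a$, put $\kappa=1-2a/m$. As $\epsilon\to0$, the best fixed subspace of dimension $d$ needs $\Theta(\epsilon^{-\kappa})$ iterations. The best local DECME of dimension $d$ needs $\Theta(\epsilon^{-\kappa/(2d+1)})$, and DECME-H with $B\ge B_0$ attains this order.
\end{itemize}
\end{cor}

To obtain this, take the null direction as the $x$-axis. The implicit function theorem gives an analytic ridge and a nonzero analytic profile, so (C1), (C2) and (R1) hold with $\lambda=1$. Then $W_*\le1$ in the first case and $W_*=\epsilon^{-\kappa}$ in the second. For a generic ridge and $d<p$, geometric convergence is therefore possible exactly when $d\ge m/2-1$.

Every analytic ridge and every even order $m\ge4$ occur in a missing-data model. Observe $Y=0$, where $Y$ is normal with identity covariance and mean $(x_1^{m/2},\dots,x_k^{m/2},\,y-\varphi(x))$, and take an independent $N(x,I)$ vector as the missing data.

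\section{Discussion}\label{sec:discussion}

On a curved ridge, a dynamic subspace does more than find a good fixed one. Whenever the best fixed subspace is polynomially slow on a one-dimensional ridge, DECME-H replaces its iteration count by the $(2d+1)$th root, and no local scheme of the same dimension does better.

The results have several limits. They count EM steps and searches, and not the likelihood evaluations within a search, which become more numerous as $d$ grows. The constant $B_0$ is not explicit, and we report no numerical experiments. The lower bounds concern local steps only. They do not cover searches that jump between components of a superlevel set. Nor do they cover methods such as SQUAREM (Varadhan and Roland, 2008), which may extrapolate to a point of lower likelihood and then recover.

It remains open whether the term $\log^2(1/\epsilon)$ in Theorem \ref{thm:H} can be reduced to $\log(1/\epsilon)$. Profiles with different orders in different directions, and maxima on the boundary of the parameter space, are also not covered.

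\section*{Appendix}
\appendix

\section{EM near a Ridge: Basic Estimates}\label{app:basic}

We write $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ for bounds with constants as in Section \ref{sec:setting}. These constants never depend on $B$. Put $R(\theta)=f(\theta)-\psi(x)$. At a scale $0<\rho<1$, write $W=W(\rho)$ and
\[
H=\lambda\rho^m,\qquad\gamma=H/\rho,\qquad T=\rho^2/H .
\]
Then $\gamma^2=H/T$, $\rho^{2a}=WH$, $T\ge1$ and $W\le T$. A point with $f=H$ is said to have \emph{level} $\rho$.

By (C1), $\nabla f(\Gamma(x))=(\nabla\psi(x),0)$, and hence
\begin{equation}\label{eq:R}
R\asymp|u|^2,\qquad|\nabla f|\asymp|u|+|\nabla\psi(x)| .
\end{equation}
A point of $U$ with level at most $r$ is within $O(r)$ of the origin, and its EM step has length $O(r)$. For small $r_0$, therefore, neither EM steps nor local steps leave $U$.

Let $G(\theta)=f(\theta)-f(M\theta)$ be the gain of an EM step. Since $|\nabla f(M\theta)|\lesssim|\nabla f(\theta)|$, condition (C3) and (\ref{eq:R}) give
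\begin{equation}\label{eq:gain}
G(\theta)\gtrsim R(\theta)+R(M\theta)+|\nabla\psi(x)|^2+|M\theta-\theta|^2 .
\end{equation}
At level $\rho$, either $R\ge H/2$ or $|x|\asymp\rho$. In both cases $G\gtrsim H/T$.

If $\theta$ and $M\theta$ both have $|x|\lesssim\rho$, then
\begin{equation}\label{eq:contract}
R(M\theta)\le R(\theta)-|\nabla f|^2/K+C\gamma|\nabla f|\le(1-c_0)R(\theta)+C\gamma^2
\end{equation}
for a constant $c_0\in(0,1)$. Along an EM orbit with $|x|\lesssim\rho$, it follows that
\begin{equation}\label{eq:orbit}
R(M^j\theta)\lesssim(1-c_0)^jR(\theta)+\gamma^2,\qquad
\sum_{i<j}|M^{i+1}\theta-M^i\theta|\lesssim R(\theta)^{1/2}+j\gamma .
\end{equation}

For $d\ge1$, the function $W$ is identically $0$, identically $1$, or a multiple of a nonzero power of $\rho$. Summing over the dyadic levels $\rho=2^{-i}r\ge\delta$ therefore gives, for fixed $\beta>0$,
\begin{equation}\label{eq:sum}
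\sum_\rho\{1+W(\rho)\}^\beta\lesssim W_*^\beta+\log(1/\epsilon).
\end{equation}

Under (R1), fix a small $\xi\ne0$ and put $Z_0=1$ and $Z_i(X)=X^{a_i}g_i(\xi X)$. Then $\Gamma(\xi X)=\sum_{i\ge1}\xi^{a_i}Z_i(X)v_i$. Square brackets below denote divided differences.

\begin{lem}\label{lem:interp}
Let $l\le\min(\nu,d+1)$ and $F=\sum_{i=0}^lb_iZ_i$. For any distinct $X_0,\dots,X_l\in[1/2,3/2]$,
\[
|b|\lesssim\max_{i\le l}|F[X_0,\dots,X_i]| .
\]
In particular, interpolation from the span of $Z_0,\dots,Z_l$ at these points is uniquely solvable.
\end{lem}

\noindent{\it Proof.} First take $\xi=0$. If the bound failed, compactness would give a nonzero polynomial with at most $l+1$ terms and with $l+1$ positive zeros, counted with multiplicity. This contradicts Descartes' rule of signs. Passing to a small $\xi$ changes each divided difference by $O(|\xi||b|)$. \hfill$\Box$

\medskip
The next lemma says that a long local step must leave the ridge.

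\begin{lem}\label{lem:twist}
Assume (R1) or (R2). Let a local step lead from $\theta$ to $\theta'$, where $|x(\theta)|=\rho>0$ is small. Put $\sigma=\min\{1/4,\ |x(\theta')-x(\theta)|/\rho\}$. Then
\[
W\sigma^{2d+2}\lesssim R(\theta)/H+\sigma .
\]
\end{lem}

\noindent{\it Proof.} We may assume that $\sigma>0$ and $a<\infty$. Put $s=\sigma\rho/q$, and take the first move that changes $x$ by at least $s$. It starts at a point whose coordinate $x_0$ is within $\sigma\rho$ of $x(\theta)$. By connectedness, its subspace $\mathcal V$ contains points $\theta^{(i)}=\Gamma(x_i)+(0,u_i)$ with
\[
f(\theta^{(i)})\le f(\theta),\qquad|x_i-x_0|=is/(d+1),\qquad i=0,\dots,d+1 .
\]
The $x_i$ are at least $s/(d+1)$ apart, and $|u_i|^2\lesssim f(\theta)-\psi(x_i)\lesssim R(\theta)+\sigma H$. It suffices to show that $\max_i|u_i|\gtrsim\rho^a\sigma^{d+1}$. We use the fact that any $d+2$ affine functions are linearly dependent on $\mathcal V$.

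Under (R1), take $\xi=x_0$. Some function $\zeta(\theta)=b_0+\sum_{i=1}^{d+1}b_i\xi^{-a_i}v_i\cdot\theta$ with $|b|=1$ vanishes on $\mathcal V$. We have $\zeta(\Gamma(\xi X))=\sum_ib_iZ_i(X)$, so Lemma \ref{lem:interp} gives $\max_i|\zeta(\Gamma(x_i))|\gtrsim\sigma^{d+1}$. Since $|\nabla\zeta|\lesssim\rho^{-a}$ and $\zeta(\theta^{(i)})=0$, the claim follows.

Under (R2), choose a unit vector $e$ with $|e\cdot(x_i-x_j)|\gtrsim s$ for all $i\ne j$. This is possible because each pair excludes only a thin band of the unit sphere. The derivatives of $\Gamma$ remain uniformly independent at $x_0$. Hence there are affine functions $\zeta_0,\dots,\zeta_{d+1}$ with bounded gradients such that
\[
\zeta_j(\Gamma(x))=\{e\cdot(x-x_0)\}^j+O(|x-x_0|^{d+2}).
\]
Some $\zeta=\sum_jb_js^{-j}\zeta_j$ with $|b|=1$ vanishes on $\mathcal V$. Up to $O(s)$, the numbers $\zeta(\Gamma(x_i))$ are the values of $\sum_jb_jX^j$ at $d+2$ uniformly separated points of $[-1,1]$. One of them is therefore $\gtrsim1$ in absolute value. Since $|\nabla\zeta|\lesssim s^{-d-1}$, the claim follows again. \hfill$\Box$

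\medskip
Conversely, a path that stays close to the ridge climbs.

\begin{lem}\label{lem:ascent}
Let $k=1$, $|\xi|\asymp\rho$ and $0<\sigma_1\le1/2$. Let $\omega(\sigma)=\Gamma((1-\sigma)\xi)+E(\sigma)$, where $|E|+\sigma_1|E'|\le\eta\lesssim\rho$ on $[0,\sigma_1]$. Then
\[
\frac{d}{d\sigma}f(\omega(\sigma))=-\xi\psi'(\xi)+O\{H\sigma_1+(\gamma+\eta)\eta/\sigma_1\},
\qquad\text{and}\qquad\xi\psi'(\xi)\asymp H .
\]
\end{lem}

\noindent{\it Proof.} Expand $\nabla f(\Gamma+E)=(\psi',0)+\nabla^2f(\Gamma)E+O(|E|^2)$ and take the inner product with $\omega'=-\xi\Gamma'+E'$. Differentiating $\nabla f(\Gamma)=(\psi',0)$ gives $\nabla^2f(\Gamma)\Gamma'=(\psi'',0)$, and $|\xi\psi''|\lesssim\gamma$. The derivative is therefore
\[
-\xi\psi'((1-\sigma)\xi)+O\{\gamma\eta+\eta^2+(\gamma+\eta)\eta/\sigma_1\}.
\]
The result follows from (C2). \hfill$\Box$

\section{The Speed Limit: Proof of Theorem \ref{thm:lower}}\label{app:lower}

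We may assume that $a<\infty$. Put $\tau(\rho)=W(\rho)^{-1/(2d+1)}$. We claim that there are constants $b$ and $W_0$ such that, as long as $W(|x|)\ge W_0$, the points $\tilde\theta_t$ satisfy
\begin{equation}\label{eq:speed}
R(\tilde\theta_t)\le b\tau H,\qquad|x(\tilde\theta_{t+1})-x(\tilde\theta_t)|\lesssim b^{1/2}\tau\rho,
\qquad\text{where }\rho=|x(\tilde\theta_t)| .
\end{equation}

Since $1/T\le1/W\le\tau$, we have $\gamma^2\le\tau H$ and $H\le\tau\rho^2$. The first bound in (\ref{eq:speed}) therefore holds at the start if $b$ is large. Suppose that it holds at time $t$. The EM step has length $\lesssim(b\tau H)^{1/2}\le b^{1/2}\tau\rho$, which is small compared with $\rho$ when $W_0$ is large. By (\ref{eq:contract}),
\[
R(\theta_{t+1})\le\{(1-c_0)b+C\}\tau H .
\]
For the local step, Lemma \ref{lem:twist} gives $(\sigma/\tau)^{2d+2}\lesssim b+\sigma/\tau$, so $\sigma\lesssim b^{1/2}\tau$. For large $W_0$ this is less than $1/4$, so $\sigma$ is the actual relative displacement. This proves the second bound in (\ref{eq:speed}).

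The local step does not increase $f$. Hence
\[
R(\tilde\theta_{t+1})\le R(\theta_{t+1})+C\sigma H\le\{(1-c_0)b+Cb^{1/2}\}\tau H\le(1-c_0/2)\,b\tau H
\]
for large $b$. The function $\tau H$ is a multiple of a fixed power of $\rho$, so it changes by a factor $1+O(b^{1/2}\tau)$ during the iteration. Choosing $b$ first and $W_0$ second completes the induction.

The run starts with $|x|\asymp r$, always has $|x|\lesssim r$, and ends with $|x|\le C\delta$. Since $N\ge1$, we may assume that $W_*$ exceeds any given constant. If $2a\ge m$, let $\ell$ be the initial value of $|x|$. If $2a<m$, let $\ell=2C\delta$; in this case $\lambda=1$, and $W(|x|)\ge W_0$ throughout because $r_0$ is small. In both cases $W(\ell)\asymp W_*$, the run must cross the band $\ell/2\le|x|\le\ell$, and (\ref{eq:speed}) holds until it has done so. The crossing takes $\gtrsim1/\tau(\ell)$ iterations. \hfill$\Box$

\section{The Best Fixed Subspace: Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

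For conclusion 1, assume that $W_*$ is large and take the band from Appendix \ref{app:lower}. By (\ref{eq:speed}), $x$ keeps its sign until the band is crossed, say $x>0$. Some function $\zeta(\theta)=\sum_{i=1}^{d+1}b_i\ell^{-a_i}v_i\cdot\theta$ with $|b|=1$ vanishes on $V$. On $[1/2,1]$, the function $F(X)=\zeta(\Gamma(\ell X))$ is within $O(\ell)$ in $C^2$ norm of the polynomial $\sum_ib_ig_i(0)X^{a_i}$. Hence $|F'|\gtrsim1$ on some interval $J\subset[1/2,1]$ of length $\asymp1$.

Write $G_t=G(\tilde\theta_{t-1})$. Consider an iteration for which $\tilde\theta_{t-1}$, $\theta_t$ and $\tilde\theta_t$ all have $x\in\ell J$. Since $\zeta(\tilde\theta_t)=\zeta(\theta_t)$, the search changes $x/\ell$ by $O\{\ell^{-a}(|u(\theta_t)|+|u(\tilde\theta_t)|)\}$. By (\ref{eq:gain}), the whole iteration changes $x/\ell$ by
\[
O\{\ell^{-a}(G_t^{1/2}+G_{t+1}^{1/2})\}.
\]
The steps are short by (\ref{eq:speed}), so these iterations cover at least half of $J$. Also $f\lesssim\lambda\ell^m$ on first entering the band, so the later $G_t$ have sum $O(\lambda\ell^m)$. The Cauchy--Schwarz inequality gives $1\lesssim\ell^{-a}(N\lambda\ell^m)^{1/2}$, that is, $N\gtrsim W(\ell)$.

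For conclusion 2, let $\theta_t$ have level $\rho$ and coordinate $x=\xi$. Put $\sigma_1=c_1/(1+W)$, where $c_1$ and $c_2$ denote small constants. If $R(\theta_t)\ge c_2H\sigma_1$, then the preceding EM step gained $\gtrsim c_2H\sigma_1$ by (\ref{eq:gain}). Otherwise $|\xi|\asymp\rho$, and we use the path
\[
\omega(\sigma)=\theta_t+\Pi\{\Gamma((1-\sigma)\xi)-\Gamma(\xi)\},
\]
where $\Pi$ is the orthogonal projection onto $V$. Lemma \ref{lem:ascent} applies with $\eta\asymp(c_2H\sigma_1)^{1/2}+\rho^a\sigma_1$. Since $a\ge2$ and $1+W\le2T$, its error term is
\[
O[H\{c_1+c_2+(c_2/c_1)^{1/2}+\rho\}].
\]
Choose $c_1$, then $c_2$ and $r_0$, small. Then $f$ decreases along the whole path, and the search gains $\gtrsim H\sigma_1$.

In both cases the iteration gains $\gtrsim H/(1+W)$. Halving the level therefore takes $O(1+W)$ iterations, and (\ref{eq:sum}) finishes the proof. \hfill$\Box$

\section{The Convergence of DECME-H: Proof of Theorem \ref{thm:H}}\label{app:H}

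Let $z_{j_0}$ have level $\rho$, and put $\sigma_*=(1+W)^{-1/(2d+1)}$. We show that, for a small constant $c_1$, the gap falls below $(1-c_1)H$ within
\begin{equation}\label{eq:epoch}
C_B\{1/\sigma_*+\log(2T)\}
\end{equation}
cycles. The theorem then follows from (\ref{eq:sum}), because $T\le1/\epsilon$ at all relevant levels.

If $T\le B^2$, the bound $G\gtrsim H/T$ already gives (\ref{eq:epoch}). We therefore assume that $T>B^2$. Since $\sigma_*\ge(2T)^{-1/3}$, this implies
\begin{equation}\label{eq:floor}
B\gamma^2\le HT^{-1/2}\lesssim\sigma_*H .
\end{equation}
From now on we consider only cycles $j\ge j_0$ with $f(z_{j+1})\ge(1-c_1)H$, and we bound their number.

\medskip\noindent{\it Step 1: the iterates stay on one side of the maximum.}
By (\ref{eq:gain}), all points of the EM orbits from $\tilde z_j$ to $z_{j+1}$ have $R\lesssim c_1H$, and thus $\psi(x)=\{1+O(c_1)\}H$. Their coordinates $x$ lie in two intervals of length $O(c_1\rho)$, one on each side of $0$ and at distance $\asymp\rho$ from it. Two such points on the same side are within $O(c_1^{1/2}\rho)$ of each other. An EM step has length $O(c_1^{1/2}\rho)$ and cannot change sides.

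For $j\ge j_0+2$, the search cannot change sides either. If $z_{j-1}$ and $z_j$ are on the same side, the search radius is too small. If they are on opposite sides, a return would violate $(\theta-z_j)\cdot(z_j-z_{j-1})\ge0$. We discard the first two cycles and assume by symmetry that $x>0$. On the remaining interval, $\psi'=\mu\{1+O(c_1)\}$ for a number $\mu\asymp\gamma$, and $\Gamma'=e+O(c_1)$ for a fixed vector $e$ with $1\le|e|\lesssim1$.

\medskip\noindent{\it Step 2: the gains grow at a bounded rate.}
Write
\[
x_j=x(z_j),\quad R_j=R(z_j),\quad s_j=|z_{j+1}-z_j|,\quad\Delta_j=f(z_j)-f(z_{j+1}),\quad D_j=\Delta_j+R_j .
\]
By (\ref{eq:gain}), $B\gamma^2\lesssim\Delta_j$ and $R(\tilde z_j)\lesssim\Delta_j$. Together with (\ref{eq:orbit}), this gives
\begin{equation}\label{eq:cycle}
B\gamma^2\lesssim D_j\lesssim H,\qquad R_{j+1}\lesssim D_j/B,\qquad|z_{j+1}-\tilde z_j|\lesssim D_j^{1/2}+B\gamma .
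\end{equation}
We also have the identity
\begin{equation}\label{eq:identity}
\psi(x_j)-\psi(x_{j+1})=D_j-2R_j+R_{j+1}.
\end{equation}
It shows that $\gamma|x_j-x_{j+1}|\lesssim D_j$. Since $\gamma|u|\lesssim\gamma^2+R$, it follows that $\gamma s_j\lesssim D_j$. In the other direction, (\ref{eq:identity}), (\ref{eq:cycle}) and the search radius give
\[
D_j\lesssim\gamma s_j+R_j\lesssim\gamma s_{j-1}+\gamma D_j^{1/2}+B\gamma^2+R_j\lesssim D_{j-1}+\gamma D_j^{1/2}.
\]
Hence $D_j\le C_0D_{j-1}$ for a constant $C_0\ge1$.

\medskip\noindent{\it Step 3: good cycles.}
Let $\Lambda\ge2C_0^d$ be a constant to be chosen, and call cycle $j$ \emph{good} if $D_j\ge D_{j-1}/\Lambda$. A block of $d$ consecutive cycles that are not all good at least halves $D_j$. By the first bound in (\ref{eq:cycle}), a block of $d$ good cycles must therefore occur within $O(\log(2T))$ cycles.

In a good cycle, $R_j+R_{j+1}\lesssim\Lambda D_j/B$. We will take $B$ much larger than $\Lambda$. Then (\ref{eq:identity}) and $\gamma\lesssim(D_j/B)^{1/2}$ give
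\begin{equation}\label{eq:spacing}
x_j-x_{j+1}=\frac{D_j}{\mu}\{1+O(c_1+\Lambda/B)\},\qquad
z_j-z_{j+1}=(x_j-x_{j+1})\{e+O(c_1+\Lambda/B)\}.
\end{equation}
We claim also that, in a good cycle,
\begin{equation}\label{eq:ceiling}
D_j\le C_1\sigma_*H,
\end{equation}
with $C_1$ independent of $\Lambda$. Put $\sigma=|x(\tilde z_j)-x_j|/x_j$, which is $O(c_1)$. By (\ref{eq:spacing}) and (\ref{eq:cycle}), $D_j\lesssim\sigma H+\gamma D_j^{1/2}+B\gamma^2$, so $D_j\lesssim\sigma H+B\gamma^2$. If $B\gamma^2\ge\sigma H$, then (\ref{eq:floor}) proves the claim. Otherwise $R_j\le D_j\lesssim\sigma H$, and Lemma \ref{lem:twist} gives $W\sigma^{2d+1}\lesssim1$. Thus $\sigma\lesssim\sigma_*$, which again proves the claim.

\medskip\noindent{\it Step 4: good cycles persist.}
Suppose that cycles $j-d,\dots,j-1$ are good. We show that
\begin{equation}\label{eq:double}
\Delta_j\ge\min\{2D_{j-1},\ c_2\sigma_*H\},
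\end{equation}
with $c_2$ independent of $\Lambda$. Put $\xi=x_j$, $X_i=x_{j-i}/\xi$ for $0\le i\le d$, $\tau=D_{j-1}/H$ and
\[
\sigma_1=\min\{3(X_1-1),\ c_3\sigma_*\},
\]
where $c_3$ is a small constant. Let $C_\Lambda$ denote constants that may depend on $\Lambda$ and $c_3$, but not on $B$. Steps 2 and 3 give
\[
\tau/C_\Lambda\le|X_i-X_{i'}|\le\min\{C_\Lambda\tau,\ C\sigma_*\}\quad(i\ne i'),\qquad\tau/C_\Lambda\le\sigma_1\le C\tau,
\]
and
\begin{equation}\label{eq:noise}
\gamma^2+\max_{0\le i\le d}R_{j-i}\le C_\Lambda H\sigma_1/B .
\end{equation}

Let $l=\min(d,\nu)$. By Lemma \ref{lem:interp}, the span of $Z_0,\dots,Z_l$ contains functions $F_0,\dots,F_l$ with $F_i(X_i)=1$ and $F_i(X_{i'})=0$ for the other $i'\le l$. Their sum is $1$, so the path
\[
\omega(\sigma)=\sum_{i=0}^lF_i(1-\sigma)\,z_{j-i},\qquad0\le\sigma\le\sigma_1,
\]
lies in $\mathcal V_j$ and starts at $z_j$. Write $\omega(\sigma)-\Gamma((1-\sigma)\xi)=E_1+E_2$. Here $E_1$ is the error made in interpolating $\Gamma$, and $E_2=\sum_iF_i(1-\sigma)\,(0,u(z_{j-i}))$.

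We use a standard property of divided differences. A function with bounded $C^{d+2}$ norm that vanishes at a set of at most $d+1$ of the $X_i$ equals the product of the corresponding factors $X-X_i$ and a function with bounded $C^1$ norm.

The interpolation reproduces the components of $\Gamma$ along $v_1,\dots,v_l$ exactly. If there are further components, then $l=d$ and each has $C^{d+2}$ norm $O(\rho^a)$ as a function of $X$. By Lemma \ref{lem:interp}, so does its interpolant. Their difference vanishes at $X_0=1,X_1,\dots,X_d$. Therefore $|E_1|+\sigma_1|E_1'|\lesssim\rho^a\sigma_1\sigma_*^d$, and
\[
(|E_1|+\sigma_1|E_1'|)^2\lesssim WH\sigma_1^2\sigma_*^{2d}\le c_3H\sigma_1 .
\]
By Lemma \ref{lem:interp}, each $F_i$ has coefficients at most $C_\Lambda\tau^{-l}$. It vanishes at $l$ of the nodes, so $|F_i|+\sigma_1|F_i'|\le C_\Lambda$ on $[1-\sigma_1,1]$. Thus (\ref{eq:noise}) bounds $E_2$. Altogether, Lemma \ref{lem:ascent} applies with an $\eta$ satisfying
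\[
(\gamma+\eta)^2\lesssim(c_3+C_\Lambda/B)H\sigma_1 .
\]
In particular $|E_1'+E_2'|\le\gamma\eta/(\gamma\sigma_1)\lesssim(c_3+C_\Lambda/B)\rho$. We obtain
\[
\frac d{d\sigma}f(\omega)=-\xi\mu\{1+O(\vartheta)\},\qquad\omega'=-\xi\{e+O(\vartheta)\},\qquad\vartheta=c_1+c_3+C_\Lambda/B .
\]

Suppose that $\vartheta$ is small. By (\ref{eq:spacing}), the path has length at most $4s_{j-1}$, and its velocity makes an acute angle with $z_j-z_{j-1}$. Since $f$ decreases along it, the whole path lies in the set searched in Substep 1. Hence $\Delta_j\ge\xi\mu\sigma_1\{1-O(\vartheta)\}$. If $\sigma_1=3(X_1-1)$, this is $3D_{j-1}\{1-O(\vartheta)\}\ge2D_{j-1}$. Otherwise it is at least $c_2\sigma_*H$, with $c_2\asymp c_3$. This proves (\ref{eq:double}).

\medskip\noindent{\it Step 5: counting.}
Choose $c_1$ and $c_3$ small, then $\Lambda=\max\{2C_0^d,\ C_1/c_2\}$, and finally $B_0$ large. By (\ref{eq:ceiling}) and (\ref{eq:double}), a cycle that follows $d$ good cycles is itself good. So after $O(\log(2T))$ cycles, all cycles are good. By (\ref{eq:double}) and (\ref{eq:cycle}), after another $O(\log(2T))$ cycles each gains at least $c_2\sigma_*H$. There can be only $O(1/\sigma_*)$ such cycles, which proves (\ref{eq:epoch}). \hfill$\Box$

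\section{The Convergence of DECME-P: Proof of Theorem \ref{thm:P}}\label{app:P}

Let a cycle start at level $\rho\ge\delta$, and put $\sigma_*=(1+W)^{-1/(2d+1)}$. We show that it gains
\begin{equation}\label{eq:Pgain}
\gtrsim H\min\{B^{-4},\ \sigma_*/B\}.
\end{equation}
A cycle costs $(d+2)B$ EM steps, so the theorem then follows from (\ref{eq:sum}).

If $T\le B^4$, the first EM step gives (\ref{eq:Pgain}). If $f(\chi_0)\le H/2$, there is nothing to prove. Assume that neither holds. For small $\epsilon$ we have $(1-c_0)^B\le\epsilon^2\le\gamma^2$. By (\ref{eq:orbit}), $R(w)\lesssim\gamma^2$. Hence $|x(w)|\asymp\rho$ and $|v|\lesssim h$, where $h=B\gamma$. For a small constant $c_1$, put
\[
s=c_1\rho\sigma_*/B,\qquad t_1=s/h,\qquad\chi(t)=M^B(w+tv)\quad(0\le t\le t_1).
\]
Then $t_1=c_1\sigma_*T/B^2\gtrsim c_1B^{2/3}$, so $t_1\ge d$ for small $\epsilon$. By (\ref{eq:orbit}) and induction on the steps, the orbit from $w+tv$ to $\chi(t)$ stays within $O(s)$ of $w$. Along it $|x|\asymp\rho$ and $\sum|\nabla f|\lesssim s$, and at its end $|u(\chi(t))|\lesssim\gamma$.

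\medskip\noindent{\it Step 1: the curve $\chi$ is smooth.}
On the ridge, the Schur complement of $\nabla^2_{yy}f$ in $\nabla^2f$ is $\nabla^2\psi=O(1/T)$. Along the orbits we therefore have
\[
-C(|u|+1/T)I\preceq\nabla^2f\preceq2P^{-1},\qquad DM=I-P\nabla^2f+O(|\nabla f|).
\]
Measure vectors at $\theta$ in the norm defined by $P(\theta)^{-1}$, in which $P\nabla^2f$ is self-adjoint. This norm changes by a factor $1+O(|\nabla f|)$ in one step. Hence each Jacobian has norm at most $1+C(|\nabla f|+1/T)$, and all products of consecutive Jacobians along an orbit are bounded.

Differentiate the recursion for $M^i(w+tv)$ a total of $j$ times in $t$. Apart from the Jacobian applied to the $j$th derivative, every term contains at least two derivatives of lower order. Induction on $j$ and summation over the $B$ steps give
\begin{equation}\label{eq:smooth}
|\chi^{(j)}(t)|\lesssim B^{j-1}h^j,\qquad1\le j\le d+1 .
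\end{equation}

\medskip\noindent{\it Step 2: the profile falls along $\chi$.}
Put $F(t)=\psi(x(\chi(t)))$. Since $\chi(1)=M^B(\chi(0))$, inequality (\ref{eq:gain}) gives $F(0)-F(1)\ge cB\gamma^2-C\gamma^2\gtrsim\gamma h$. By (\ref{eq:smooth}), $|F''|\lesssim\gamma Bh^2/\rho$, so $t_1|F''|\lesssim c_1\gamma h$. For small $c_1$ it follows that $F'\le-c\gamma h$ on $[0,t_1]$.

\medskip\noindent{\it Step 3: a nearby path lies in the subspace.}
Let $\pi(t)$ be the polynomial of degree at most $d$ that agrees with $\chi$ at $t=0,\dots,d$. It lies in the affine hull of $\chi_0,\dots,\chi_d$. By (\ref{eq:smooth}),
\[
|\pi-\chi|+t_1|\pi'-\chi'|\lesssim B^ds^{d+1}\quad\text{on }[0,t_1],
\]
and in particular $|\pi'|\lesssim h$. Put $\eta=\gamma+B^ds^{d+1}$. Any $C^{d+1}$ function $g$ on $[0,t_1]$ satisfies
\[
t_1\sup|g'|\lesssim\sup|g|+t_1^{d+1}\sup|g^{(d+1)}|,
\]
as one sees by comparing $g$ with its Taylor polynomial. Apply this to $u\circ\chi$ and then pass to $\pi$. This gives $|u\circ\pi|+t_1|(u\circ\pi)'|\lesssim\eta$.

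In the coordinates $(x,u)$, condition (C1) gives $|\partial_xR|\lesssim|u|^2$ and $|\partial_uR|\lesssim|u|$. Since $\gamma\le\eta$ and $h/\rho\le1/t_1$, we conclude that
\[
\frac d{dt}f(\pi(t))=F'(t)+O(\eta^2/t_1).
\]
Now $s\ge B\gamma$ and $\rho^{2d+1}=W\gamma$, so
\[
\eta^2/t_1\lesssim h(\gamma^2/s+B^{2d}s^{2d+1})\le\gamma h(1/B+c_1).
\]
For small $c_1$ and $\epsilon_0$, the gap $f$ therefore decreases along all of $\pi$ at a rate $\gtrsim\gamma h$. The search gains $\gtrsim\gamma s=c_1H\sigma_*/B$, which proves (\ref{eq:Pgain}). \hfill$\Box$

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Allgower, E. L. and K. Georg (1990). {\it Numerical Continuation Methods: An Introduction}. Berlin: Springer.
\item Cragg, E. E. and A. V. Levy (1969). Study on a supermemory gradient method for the minimization of functions. {\it J. Optim. Theory Appl.} 4, 191--205.
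\item Davis, D. and D. Drusvyatskiy (2026). A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393.
\item Davis, D., D. Drusvyatskiy, and L. Jiang (2024). Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.
\item Dempster, A. P., N. M. Laird, and D. B. Rubin (1977). Maximum likelihood from incomplete data via the EM algorithm. {\it J. R. Statist. Soc. B} 39, 1--22.
\item Dwivedi, R., N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan, and B. Yu (2020). Sharp analysis of expectation-maximization for weakly identifiable models. In {\it Proc. 23rd AISTATS}. arXiv:1902.00194.
\item Gelfand, I. M. and M. L. Tsetlin (1961). The principle of nonlocal search in automatic optimization systems. {\it Dokl. Akad. Nauk SSSR} 137, 295--298.
\item He, Y. and C. Liu (2010). The dynamic ECME algorithm. arXiv:1004.0524.
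\item Hesterberg, T. (2005). Staggered Aitken acceleration for EM. In {\it ASA Proceedings of the Joint Statistical Meetings}, 2101--2110.
\item Jamshidian, M. and R. I. Jennrich (1993). Conjugate gradient acceleration of the EM algorithm. {\it J. Amer. Statist. Assoc.} 88, 221--228.
\item Jarre, F. (2013). On Nesterov's smooth Chebyshev--Rosenbrock function. {\it Optim. Methods Softw.} 28, 478--484.
\item Kuruzov, I., I. Dorofeev, and A. Gasnikov (2026). Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727.
\item Liu, C. and D. B. Rubin (1994). The ECME algorithm: a simple extension of EM and ECM with faster monotone convergence. {\it Biometrika} 81, 633--648.
\item Varadhan, R. and C. Roland (2008). Simple and globally convergent methods for accelerating the convergence of any EM algorithm. {\it Scand. J. Statist.} 35, 335--353.
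\end{list}

\end{document}
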